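\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{property}{Property}
\newcommand{\SPECC}{\textnormal{\textsc{SPECC}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Expected Ratio for Nested Soft-Penalized\\ Edge-Colored Clustering with Two Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-penalized edge-colored clustering (\SPECC) removes color conflicts from a hypergraph by deleting edges and nodes, with a parameter $\gamma$ scaling the price of nodes. Sairam, Yalam, and Veldt gave a $3$-approximation whose solutions are nested as $\gamma$ varies, and raised the question of which factors are compatible with nesting when computation is free. We answer this exactly for two colors when cost is measured in expectation. The best factor is
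\[
c^*=\min_{0<\phi<\pi/6}\ \frac{2\cos^3\phi}{\cos 3\phi+(\frac{\pi}{2}-3\phi)\sin\phi}\approx 1.8084 .
\]
For every $c<c^*$ there is a two-colored instance with unit weights that has no nested $c$-approximation, deterministic or in expectation, although each single parameter value can be solved exactly in polynomial time. Conversely, on two-colored instances a randomized polynomial-time algorithm returns nested solutions whose expected cost is within $c^*$ of optimal at every given parameter. We also show that $c^*$ is the optimal ratio for incremental fractional vertex cover in general graphs, a ratio that was previously determined for forests.
\end{abstract}

\section{Introduction}
Edge-Colored Clustering (ECC) groups the nodes of a hypergraph according to the colors of the edges that contain them~\cite{angel,amburg}. In its deletion form, it asks for the cheapest set of edges whose removal leaves no node in edges of two different colors. Sairam, Yalam, and Veldt~\cite{syv} recently added the option of discarding a node $v$ as an outlier at price $\gamma w(v)$, and called the resulting problem \SPECC{}. For $k$ colors and any one value of $\gamma$, they obtained a $(2-2/k)$-approximation by randomized LP rounding. In particular, the two-color problem can be solved exactly.

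To rank outliers, they solve the problem for many values of $\gamma$ and require the answers to be \emph{nested}: raising $\gamma$ may only restore nodes and may only remove further edges. Their nested algorithm has approximation factor $3$. They point out that it is unclear which factors can be reached by nested solutions at all, even without a limit on running time, and they give no lower bound.

\paragraph{Our work: the exact price of nesting for two colors.}
Two colors are a natural place to study this question, since any loss there is caused by nesting alone. We allow the algorithm to be randomized. Its output must always be feasible and nested, and its cost at each parameter is measured in expectation. Define
\begin{equation}\label{eq:cstar}
c_\phi=\frac{2\cos^3\phi}{\cos 3\phi+(\frac{\pi}{2}-3\phi)\sin\phi},
\qquad c^*=\min_{0<\phi<\pi/6}c_\phi\approx1.8084 .
\end{equation}
Our main result is that no nested algorithm has a factor below $c^*$ (Theorem~\ref{thm:lower}). The bound needs no complexity assumption, and it holds for unit weights and every $k\ge2$. Since $c^*>9/5$, the $(2-2/k)$ guarantee of~\cite{syv} cannot be made nested for any $2\le k\le10$, even in expectation.

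We then show that the bound is tight for two colors, by giving a polynomial-time nested algorithm with expected ratio $c^*$ for arbitrary nonnegative weights (Theorem~\ref{thm:upper}). Unlike the linear-time $3$-approximation, this algorithm solves a linear program. We do not claim the upper bound for three or more colors, or for deterministic algorithms.

Both directions rest on a connection to an online game. A nested algorithm sees its whole input in advance, yet in the worst case it is in the position of a player who must follow an unknown stream of bits. We compute the value of this game. The same analysis shows that $c^*$ is the optimal ratio for incremental fractional vertex cover, in both bipartite and general graphs (Theorem~\ref{thm:vc}). The best previous bounds that we know of for that problem are $e/(e-1)\approx1.582$ and $2$.

\section{Preliminaries and related work}
An instance of \SPECC{} is a hypergraph $H=(V,E)$ with an edge coloring $\ell$ and weights $w\colon V\cup E\to\mathbb{R}_{\ge0}$. When there are two colors we call them $0$ and $1$. A \emph{bad triplet} is a set $\{v,e,f\}$ with $v\in e\cap f$ and $\ell(e)\neq\ell(f)$. A pair $(D_E,D_V)$ of deleted edges and nodes is \emph{feasible} if it meets every bad triplet. Its cost at parameter $\gamma$ is $w(D_E)+\gamma\,w(D_V)$.

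Fix parameters $0\le\gamma_1<\dots<\gamma_t$, and let $\OPT_i$ be the minimum cost at $\gamma_i$. A \emph{nested family} $\mathcal D$ is a sequence of feasible pairs $(D_E^{(i)},D_V^{(i)})$, $i\in[t]$, with
\[
D_E^{(1)}\subseteq\dots\subseteq D_E^{(t)}\qquad\text{and}\qquad D_V^{(1)}\supseteq\dots\supseteq D_V^{(t)} .
\]
We write $\cost_i(\mathcal D)$ for the cost of its $i$th pair at $\gamma_i$.

\begin{property}\label{prop:nested}
An algorithm is a \textbf{nested $c$-approximation in expectation} if, for every instance and parameter sequence, it returns a random nested family $\mathcal D$ with $\E[\cost_i(\mathcal D)]\le c\,\OPT_i$ for all $i\in[t]$.
\end{property}
For deterministic algorithms this is the definition in~\cite[Property~1]{syv}. We will use the minimax theorem in the following form~\cite{sion}: if $g_1,\dots,g_N$ are continuous convex functions on a nonempty compact convex set $X\subseteq\mathbb{R}^d$, then
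\begin{equation}\label{eq:minimax}
\min_{x\in X}\max_j g_j(x)=\max_{\mu}\min_{x\in X}\sum_j\mu_jg_j(x),
\end{equation}
where $\mu$ ranges over probability vectors.

\paragraph{Prior results on nested solutions.}
The nested $3$-approximation of~\cite{syv} is a primal-dual method that extends Veldt's vertex cover approach to ECC~\cite{veldt}. Parametric minimum cuts are nested when the parameter acts monotonically on source and sink arcs~\cite{ggt}. That theory does not cover two-color \SPECC{}, where $\gamma$ scales capacities in the middle of the network. General methods for nested approximation were developed by Lin et al.~\cite{lin} and Chrobak et al.~\cite{chrobak}. The latter paper ties incremental medians to online bidding, and is a precedent for solving an offline nesting problem through an online game.

\paragraph{Incremental and online vertex cover.}
In incremental fractional vertex cover, the edges of a graph arrive in an order known in advance, and one must maintain a nondecreasing fractional cover. Balig\'acs et al.~\cite{baligacs} introduced this problem and proved that its optimal ratio on forests is $3/2$. In general graphs, a greedy matching gives ratio $2$. The ski rental instance~\cite{karlin,ww}, which is a single edge sequence, gives a lower bound of $e/(e-1)$.

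When the future is hidden, the optimal ratio is $2$ under edge arrivals~\cite{tz} and about $1.901$ under vertex arrivals~\cite{ww,lu}. Those lower bounds do not apply to an algorithm that knows its input, but two ideas from this line of work have counterparts here. Wang and Wong~\cite{ww} control their algorithm by a one-parameter family of solutions to a differential equation with a reflection symmetry. Lu, Xiao, and Fang~\cite{lu} prove the matching lower bound by sweeping through that family. We also use a family of this kind and sweep through it, with a different game, equation, and sweeping argument.

\section{A tracking game}\label{sec:game}
A \emph{rule} assigns a number $h(\omega)\in[0,1]$ to every nonempty finite binary word $\omega$. For $\omega=\omega_1\cdots\omega_n$, write $h_u=h(\omega_1\cdots\omega_u)$, let $N_b(\omega)$ be the number of letters equal to $b$, and define
\[
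\Lambda_1(\omega)=\sum_{u=1}^n\ \max_{u\le s\le n}h_s,\qquad
\Lambda_0(\omega)=\sum_{u=1}^n\ \max_{u\le s\le n}(1-h_s).
\]
The rule is \emph{$c$-competitive} if $\Lambda_b(\omega)\le cN_b(\omega)$ for every word $\omega$ and both $b\in\{0,1\}$.

To see the link with \SPECC{}, list the parameters in \emph{decreasing} order and consider a node that is kept. The letter $\omega_u$ records which color the $u$th optimal solution deletes at this node, and $h_u$ is the probability that we delete color $1$. An edge that we delete must also be deleted at all larger parameters, which explains the maxima.

\subsection{A family of speed functions}
Both of our bounds use the following functions.

\begin{lemma}\label{lem:pq}
Let $0<\phi<\pi/6$ and $\delta=4\sin^2\phi$. There are smooth functions $p,q\colon[0,1]\to[\delta,1]$, jointly continuous in $\phi$ and their argument, such that $p$ increases from $\delta$ to $1$, $q(z)=p(1-z)$, and the following holds. If
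\[
m=p+q-1,\qquad \eta=\frac{1-p}{q}=1-\frac mq,\qquad \xi=\frac{1-q}{p}=1-\frac mp,
\]
then
\begin{equation}\label{eq:ode}
m=\sqrt{\delta pq},\qquad c_\phi\,p'=1+\eta,\qquad c_\phi\,q'=-(1+\xi).
\end{equation}
Moreover, $\eta$ and $\xi$ take values in $[0,1)$, $\eta$ is decreasing, and $\xi$ is increasing.
\end{lemma}
\begin{proof}
For $A\in[2\phi,\frac\pi2-\phi]$ let $B=\frac\pi2+\phi-A$, which runs through the same interval backwards. Take the triangle with angles $A$, $B$, and $\frac\pi2-\phi$ in which the side opposite the last angle has length $1$. Its other sides are $P=\sin A/\cos\phi$ and $Q=\sin B/\cos\phi$. Put $p=P^2$ and $q=Q^2$. Then $p$ increases from $\delta$ to $1$, and the law of cosines gives
\[
p+q-1=2PQ\sin\phi=\sqrt{\delta pq},\qquad 1+q-p=2Q\cos A .
\]
Change variables by $z(2\phi)=0$ and $dz/dA=c_\phi PQ/\cos\phi>0$. Since $2\sin A\sin B=\cos(A-B)+\sin\phi$,
\[
z\left(\tfrac\pi2-\phi\right)=c_\phi\cdot\frac{\cos3\phi+(\frac\pi2-3\phi)\sin\phi}{2\cos^3\phi}=1 .
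\]
So $p$ and $q$ are smooth functions of $z\in[0,1]$, jointly continuous in $(\phi,z)$. Exchanging $A$ and $B$ gives $q(z)=p(1-z)$. Next,
\[
c_\phi\frac{dp}{dz}=\frac{2P\cos A}{PQ}=\frac{1+q-p}{q}=1+\eta,
\]
and the equation for $q'$ follows by reflection. The last claim follows from $p,q\le1$ together with $\eta=1-\sqrt{\delta p/q}$ and $\xi=1-\sqrt{\delta q/p}$.
\end{proof}

Below, \emph{by symmetry} refers to exchanging the bits $0$ and $1$, the levels $z$ and $1-z$, the functions $p$ and $q$, and the functions $\eta$ and $\xi$.

\begin{observation}\label{obs:num}
The minimum in~\eqref{eq:cstar} is attained, and $9/5<c^*<1.8085$.
\end{observation}
\begin{proof}
We have $c_\phi\to2$ as $\phi\to0$ and $c_\phi\to\infty$ as $\phi\to\pi/6$, while $c_{0.1357}=1.80844\ldots$. For the lower bound let $x=\tan\phi<1/\sqrt3$. Using $\phi(1+x^2)\ge x$,
\[
2/c_\phi=1-3x^2+\left(\tfrac\pi2-3\phi\right)x(1+x^2)\le1+\tfrac\pi2x-\left(6-\tfrac\pi2x\right)x^2 .
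\]
For $x\le\frac14$ this is at most $1+\frac\pi2x-5.6x^2<1.111$. For $x\ge\frac14$ it is at most $1+\frac\pi2x-5x^2<1.09$. Both bounds are below $10/9$.
\end{proof}

\subsection{No rule beats $c^*$}
Throughout this subsection, suppose for a contradiction that some rule is $\bar c$-competitive with $0<\bar c<c^*$. Fix $c\in(\bar c,c^*)$. We will derive from the rule one pair of inequalities for each $\phi$. These hold trivially for $\phi$ near $\pi/6$, and whenever they hold they hold with room to spare. This lets us push $\phi$ toward $0$, where they fail.

Call a word \emph{long} if $N_0$ and $N_1$ are both at least $1/(c-\bar c)$. For a word $\omega$ of length $n$ and $2\le s\le n$, let $I_s$ be the closed interval with endpoints $h_{s-1}$ and $h_s$. The \emph{last visit} to a level $z\in[0,1]$ is
\[
\lambda_\omega(z)=\max\{s\colon 2\le s\le n,\ z\in I_s\},
\]
or $0$ if there is no such $s$. Appending letters to $\omega$ cannot decrease $\lambda_\omega(z)$. A \emph{state} is a pair $(\omega,y)$ in which $\omega$ is long and $y\in I_{|\omega|}$.

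\begin{lemma}\label{lem:basic}
Let $\omega$ be long and $b\in\{0,1\}$. Then $\int_0^1\lambda_\omega\le cN_b(\omega)$, and $h(\omega b^j)\to b$ as $j\to\infty$.
\end{lemma}
\begin{proof}
We have $\Lambda_1(\omega)=\int_0^1|\{u\colon\max_{u\le s\le n}h_s\ge z\}|\,dz$. If $z\in I_s$, then every $u\le s-1$ belongs to this set. Hence $\int\lambda_\omega\le\Lambda_1+1\le\bar cN_1+1\le cN_1$. Along the words $\omega1^j$, the sum $\sum_s(1-h_s)$ is at most $\Lambda_0(\omega1^j)\le\bar cN_0(\omega)$, so its terms tend to $0$. The case $b=0$ follows by symmetry.
\end{proof}

For a given $\phi$, define the kernels
\[
K_0(y,z)=\frac{q(y)}{c_\phi\,m(y)}\cdot
\begin{cases}1-\eta(y)\xi(z)& z<y,\\ \eta(y)-\eta(z)& z\ge y,\end{cases}
\qquad K_1(y,z)=K_0(1-y,1-z),
\]
and set $F_b(\omega,y)=\int_0^1K_b(y,z)\lambda_\omega(z)\,dz$. By Lemma~\ref{lem:pq}, both expressions after the brace lie in $[0,1]$. So the kernels are nonnegative, and Lemma~\ref{lem:basic} gives, at every state,
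\begin{equation}\label{eq:crude}
0\le F_0(\omega,y)\le\frac{q(y)}{m(y)}\cdot\frac{c}{c_\phi}\,N_0(\omega).
\end{equation}
The kernels are chosen to satisfy the following identity.

\begin{lemma}\label{lem:deriv}
Let $\omega$ have length $n\ge2$. For $y$ in the interior of $I_n$,
\[
\frac{\partial F_0}{\partial y}=\frac{n-F_0-F_1}{c_\phi\,p(y)} .
\]
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_\omega$ and $F=F_0+F_1$, and put
\[
X(y)=\int_0^y\lambda-\int_y^1\eta\lambda,\qquad Y(y)=\int_y^1\lambda-\int_0^y\xi\lambda .
\]
With all functions evaluated at $y$, the definitions read $c_\phi mF_0=qX+(1-p)Y$ and $c_\phi mF_1=(1-q)X+pY$. It follows that
\begin{equation}\label{eq:XY}
c_\phi\,mF=X+Y,\qquad F_0=qF-Y/c_\phi .
\end{equation}
Since $\lambda=n$ near $y$, equation~\eqref{eq:ode} gives $X'=(1+\eta)n=c_\phi p'n$ and $Y'=-(1+\xi)n=c_\phi q'n$. Differentiating the two identities in~\eqref{eq:XY} yields
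\[
F'=\frac{m'}{m}(n-F),\qquad F_0'=\Big(\frac{qm'}{m}-q'\Big)(n-F).
\]
Finally, $c_\phi m'=\eta-\xi=m/p-m/q$, so $c_\phi(qm'/m-q')=(q/p-1)+(1+\xi)=1/p$.
\end{proof}

Call $\phi$ \emph{valid} if $F_0\le N_0$ and $F_1\le N_1$ at every state.

\begin{lemma}\label{lem:boost}
If $\phi$ is valid, then every state $(\omega,y)$ satisfies
\begin{equation}\label{eq:boost}
N_0-F_0\ \ge\ \Big(1-\frac{c}{c_\phi}\Big)N_0\,\exp\Big(\int_y^1\frac{dz}{c_\phi\,p(z)}\Big).
\end{equation}
Moreover, $F_b\le(c/c^*)N_b$ at every state, for both $b\in\{0,1\}$.
\end{lemma}
\begin{proof}
Let $G(\omega,y)=(N_0-F_0)\exp\big(\int_0^y\frac{dz}{c_\phi p(z)}\big)$. We describe two moves between states, neither of which increases $G$.

\emph{Move 1: raise $y$ to the top of $I_n$, where $n=|\omega|$.} Validity gives
\[
n-F_0-F_1=(N_0-F_0)+(N_1-F_1)\ge N_0-F_0 .
\]
By Lemma~\ref{lem:deriv}, $G$ is therefore nonincreasing in $y$ on $I_n$.

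\emph{Move 2: if $y<1$ is the top of $I_n$, append ones until the value of the rule first exceeds $y$.} This happens eventually, by Lemma~\ref{lem:basic}. The preceding value is at most $y$, so the new word forms a state with the same $y$. The count $N_0$ is unchanged, and $F_0$ has not decreased because $K_0\ge0$.

Alternate these moves, starting with Move~1. After each Move~1, the level is at least every value that the rule has taken on the appended letters. By Lemma~\ref{lem:basic}, the level therefore reaches $1$ or converges to $1$. Since $m(1)=q(1)$, applying~\eqref{eq:crude} along this sequence of states gives
\[
G(\omega,y)\ge\Big(1-\frac c{c_\phi}\Big)N_0\exp\Big(\int_0^1\frac{dz}{c_\phi\,p(z)}\Big),
\]
which is~\eqref{eq:boost}. As $c<c^*\le c_\phi$ and the exponential in~\eqref{eq:boost} is at least $1$, we get $F_0\le(c/c^*)N_0$. The bound on $F_1$ follows by symmetry.
\end{proof}

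\begin{theorem}\label{thm:game}
No rule is $\bar c$-competitive for any $\bar c<c^*$.
\end{theorem}
\begin{proof}
We continue with the supposed rule. Since $q/m=\sqrt{q/(\delta p)}\le1/\delta$, inequality~\eqref{eq:crude} and its symmetric version show that $\phi$ is valid whenever $\delta c_\phi\ge c$. This holds for all $\phi$ close enough to $\pi/6$.

Let $J\subset(0,\pi/6)$ be a compact interval containing such a value. Each of the two formulas defining $K_0$ is uniformly continuous in $(\phi,y,z)\in J\times[0,1]^2$. So there is an $\varepsilon>0$ such that changing $\phi$ by at most $\varepsilon$ within $J$ changes both kernels by at most $(1-c/c^*)/c$ everywhere. By Lemma~\ref{lem:basic}, this changes $F_b$ by at most $(1-c/c^*)N_b$ at every state. By Lemma~\ref{lem:boost}, every point of $J$ within $\varepsilon$ of a valid point of $J$ is then valid. Hence all of $J$ is valid, and so is every $\phi\in(0,\pi/6)$.

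Appending zeros to a long word produces states with $y$ arbitrarily close to $0$. Apply~\eqref{eq:boost} to these states, using $F_0\ge0$ and $c_\phi p'=1+\eta\le2$. For every $\phi$ we obtain
\[
1\ge\Big(1-\frac c{c^*}\Big)\exp\Big(\int_0^1\frac{dz}{c_\phi\,p}\Big)
\ge\Big(1-\frac c{c^*}\Big)\exp\Big(\int_0^1\frac{p'}{2p}\,dz\Big)
=\frac{1-c/c^*}{2\sin\phi}.
\]
This is false for small $\phi$.
\end{proof}

\section{A lower bound for nested deletions}\label{sec:lower}
Theorem~\ref{thm:game} concerns a player who cannot see the future. To use it against an algorithm that sees everything, we place all futures in a single hypergraph. The first step is to choose their weights.

\begin{lemma}\label{lem:weights}
For every $c\in(0,c^*)$ there are a length $n$ and positive integers $a_b(\omega)$, for $b\in\{0,1\}$ and $\omega\in\{0,1\}^n$, such that every rule satisfies
\[
\sum_{b,\omega}a_b(\omega)\Lambda_b(\omega)>c\,(Z+1),\qquad\text{where } Z=\sum_{b,\omega}a_b(\omega)N_b(\omega).
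\]
\end{lemma}
\begin{proof}
The set of rules is compact in the product topology, and each constraint $\Lambda_b(\omega)\le cN_b(\omega)$ defines a closed subset. By Theorem~\ref{thm:game}, some finite set of these constraints has no solution. Padding $\omega$ at the end with the letter $1-b$ preserves $N_b$ and cannot decrease $\Lambda_b$. So for some $n$, the constraints for words of length exactly $n$ have no solution.

The corresponding functions $\Lambda_b(\omega)-cN_b(\omega)$ are continuous and convex in the finitely many values of $h$ on which they depend. By~\eqref{eq:minimax}, some convex combination of them has a positive minimum. The functions are bounded, so this remains true after a small perturbation that makes all coefficients positive and rational. Now scale the coefficients to integers large enough that the minimum exceeds $c$.
\end{proof}

\paragraph{The hypergraph.}
Take $n$, $a_b$, and $Z$ from Lemma~\ref{lem:weights}. Fix an integer $M>c(Z+1)$ and let $R=n2^nM$.
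\begin{enumerate}
\item For each binary word $\nu$ with $1\le|\nu|\le n$, create a node $v_\nu$ of weight $R^{|\nu|}$.
\item For each $\omega\in\{0,1\}^n$ and $b\in\{0,1\}$, create an edge $e_{b,\omega}$ of color $b$ and weight $a_b(\omega)$. It contains the nodes $v_\nu$ for which $\nu$ is a prefix of $\omega$.
\item Use the $n$ parameters $MR^{-u}$, $u\in[n]$. We call the parameter $MR^{-u}$ \emph{stage $u$}, so later stages have smaller parameters.
\end{enumerate}
The nodes form a complete binary tree without its root, and every path from the top level to a leaf appears as an edge in both colors.

\begin{theorem}\label{thm:lower}
For every $c<c^*$ there are a two-colored hypergraph with unit node and edge weights and a parameter sequence for which every nested family $\mathcal D$ satisfies
\[
\sum_i\cost_i(\mathcal D)>c\sum_i\OPT_i .
\]
Hence, for any $k\ge2$, no algorithm for $k$-color \SPECC{} is a nested $c$-approximation, deterministically or in expectation, whatever its running time.
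\end{theorem}
\begin{proof}
We may assume $c>0$. We first analyze the weighted instance above.

At stage $u$, delete all nodes $v_\nu$ with $|\nu|<u$ and all edges $e_{b,\omega}$ with $\omega_u=b$. The surviving edges at a surviving node $v_\nu$ all have color $1-\nu_u$, so this is feasible. Fewer than $2^n$ nodes are deleted, each at a cost of at most $M/R$. The edge $e_{b,\omega}$ is deleted in $N_b(\omega)$ stages. Summing over the stages gives $\sum_i\OPT_i\le Z+1$.

Now let $\mathcal D$ be a nested family. If it deletes some node $v_\nu$ at stage $|\nu|$, then it pays $M>c(Z+1)$ for that node alone. Otherwise, for each $\nu$ there is a color $h(\nu)\in\{0,1\}$ such that all edges of that color containing $v_\nu$ are deleted at stage $|\nu|$. This defines a rule on words of length at most $n$, which we extend arbitrarily. If $h(\omega_1\cdots\omega_s)=b$, then $e_{b,\omega}$ is deleted at stage $s$, and by nestedness at every stage $u\le s$. So $e_{b,\omega}$ is deleted in at least $\Lambda_b(\omega)$ stages. By Lemma~\ref{lem:weights}, the total cost of $\mathcal D$ again exceeds $c(Z+1)$.

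All weights are positive integers. To obtain unit weights, replace each node or edge of weight $j$ by $j$ copies, where each copy of an edge contains all copies of its nodes. (Parallel edges can be made distinct by adding a private node to each.) Solutions of the weighted instance lift to the new instance at the same cost. Conversely, given a nested family for the new instance, delete an original node or edge exactly when all its copies are deleted. The result is feasible, nested, and no more expensive. The inequality therefore carries over.

Taking expectations shows that no random nested family has $\E[\cost_i]\le c\,\OPT_i$ for all $i$. For $k>2$, add an isolated edge of each remaining color.
\end{proof}

\section{A matching algorithm for two colors}\label{sec:upper}
In this section $\phi$ is a minimizer in~\eqref{eq:cstar}, so that $c_\phi=c^*$. We first play a continuous version of the game with ratio $c^*$, which will pay for deleted edges. To pay for deleted nodes we also need the strategy to respond monotonically, and by a controlled amount, to changes in its input. We then use the strategy to merge optimal solutions into a nested family. This part only proves existence; the algorithm itself is a linear program followed by threshold rounding.

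\subsection{A monotone strategy}
Partition a time interval $(0,U]$ into finitely many \emph{blocks} of the form $(u_0,u_1]$. A \emph{signal} is a function $\sigma\colon(0,U]\to\{0,1\}$ that is constant on each block. Let $N_b(u)$ be the measure of $\{s\in(0,u]\colon\sigma(s)=b\}$. We will associate with $\sigma$ a continuous \emph{trajectory} $y\colon[0,U]\to[0,1]$, and we write
\[
L_1(u,z)=\sup\{s\le u\colon y(s)\ge z\},\qquad L_0(u,z)=\sup\{s\le u\colon y(s)\le z\},
\]
with $\sup\varnothing=0$. The integral $\int_0^1L_b(u,z)\,dz$ is the continuous analogue of $\Lambda_b$.

At time $0$ and throughout the first block, $y$ equals the bit of that block. Consider a later block that starts at time $u_0$ and level $y_0=y(u_0)$. If its bit is $1$, let $\tau$ be the absolutely continuous solution on $[y_0,1]$ of the linear equation
\begin{equation}\label{eq:up}
\tau(y_0)=u_0,\qquad \tau'(z)=\frac{\tau(z)-L_1(u_0,z)}{c^*q(z)} .
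\end{equation}
By continuity of $y$ we have $L_1(u_0,z)<u_0$ for $z>y_0$, so $\tau$ is strictly increasing. Until the block ends, the trajectory rises, passing level $z$ at time $\tau(z)$, and it rests at $1$ if it gets there. If the bit is $0$, the trajectory falls toward $0$ in the symmetric way, with passage times on $[0,y_0]$ given by
\begin{equation}\label{eq:down}
\tau(y_0)=u_0,\qquad -\tau'(z)=\frac{\tau(z)-L_0(u_0,z)}{c^*p(z)} .
\end{equation}
In words, the trajectory moves toward the current bit, and it crosses a level slowly if it has not been there for a long time.

Define the potential
\[
\Phi(u)=\int_0^1\Big(L_1(u,z)+\xi(z)\big(u-L_0(u,z)\big)\Big)\,dz,
\]
and let $W(u)$ be the measure of $\{s\le u\colon y(s)=1\}$.

\begin{lemma}\label{lem:potential}
For all $u$ we have $\Phi(u)=c^*N_1(u)-c^*\delta\,W(u)$. Consequently, $\int_0^1L_b(u,z)\,dz\le c^*N_b(u)$ for both $b\in\{0,1\}$.
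\end{lemma}
\begin{proof}
Let $y=y(u)$. We have $L_1(u,z)=u$ for $z\le y$ and $L_0(u,z)=u$ for $z\ge y$. Also $\int_0^y(1+\xi)=c^*(1-q(y))$ by~\eqref{eq:ode}. Therefore
\begin{equation}\label{eq:Phi}
\Phi(u)=c^*(1-q(y))\,u-\int_0^y\xi(z)L_0(u,z)\,dz+\int_y^1L_1(u,z)\,dz .
\end{equation}
Since $\Phi(0)=0$, it suffices to check how $\Phi$ changes in each kind of motion. While the trajectory moves, we use $y$ as the variable, so that $u=\tau(y)$. Then~\eqref{eq:Phi} is absolutely continuous in $y$, and the derivatives below hold almost everywhere.

\emph{Rising.} A level $z$ crossed in the current block has $L_0(u,z)=\tau(z)$. All other values under the integrals in~\eqref{eq:Phi} are as they were at time $u_0$. By~\eqref{eq:up},
\[
\frac{d\Phi}{dy}=(1+\xi)\tau+c^*(1-q)\tau'-\xi\tau-L_1(u_0,y)=c^*q\tau'+c^*(1-q)\tau'=c^*\tau' .
\]
So $\Phi$ grows at rate $c^*$ per unit of time.

\emph{Falling.} Now a crossed level has $L_1(u,z)=\tau(z)$. By~\eqref{eq:down} and $\xi p=1-q$,
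\[
\frac{d\Phi}{dy}=(1+\xi)\tau+c^*(1-q)\tau'-\xi L_0(u_0,y)-\tau=-c^*\xi p\,\tau'+c^*(1-q)\tau'=0 .
\]

\emph{Resting.} At level $1$ the bit is $1$, and $\Phi$ grows at rate $c^*(1-q(1))=c^*(1-\delta)$. At level $0$ the bit is $0$, and $\Phi$ is constant.

This proves the identity. Since $\int L_1\le\Phi$, the bound for $b=1$ follows, and $b=0$ follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\sigma$ and $\tilde\sigma$ be signals on the same blocks with $\sigma\le\tilde\sigma$ on $(0,u]$. Then their trajectories satisfy $y\le\tilde y$ on $[0,u]$, and
\[
\int_0^1\big(\tilde L_1(u,z)-L_1(u,z)\big)\,dz\le c^*\int_0^u\big(\tilde\sigma(s)-\sigma(s)\big)\,ds .
\]
\end{lemma}
\begin{proof}
We prove $y\le\tilde y$ block by block. It is clear on the first block. Suppose it holds up to the start $u_0$ of a later block, so that $L_1\le\tilde L_1$ and $L_0\ge\tilde L_0$ at time $u_0$. If the two bits differ, then $y$ does not rise and $\tilde y$ does not fall, so the order is kept. If both bits are $1$, then $\tau(\tilde y_0)\ge u_0=\tilde\tau(\tilde y_0)$, and~\eqref{eq:up} gives
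\[
(\tau-\tilde\tau)'\ge\frac{\tau-\tilde\tau}{c^*q}\qquad\text{on }[\tilde y_0,1].
\]
Hence $\tau\ge\tilde\tau$ on this interval. So $\tilde y$ reaches each of these levels no later than $y$ does, and the order is kept. If both bits are $0$, the claim follows by symmetry.

At time $u$ we therefore have $L_0\ge\tilde L_0$ and $W\le\tilde W$. The first inequality gives $\int(\tilde L_1-L_1)\le\tilde\Phi-\Phi$. The second, with Lemma~\ref{lem:potential}, gives $\tilde\Phi-\Phi\le c^*(\tilde N_1-N_1)$.
\end{proof}

\subsection{Merging optimal solutions}

\begin{lemma}\label{lem:merge}
Every two-colored instance with parameters $\gamma_1<\dots<\gamma_t$ has a random nested family $\mathcal D$ with $\E[\cost_i(\mathcal D)]\le c^*\OPT_i$ for all $i\in[t]$.
\end{lemma}
\begin{proof}
There are finitely many nested families. By~\eqref{eq:minimax}, applied to distributions over them, it suffices to find for each $\mu\in\mathbb{R}^t_{\ge0}$ one family with
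\begin{equation}\label{eq:goal}
\sum_i\mu_i\,\cost_i(\mathcal D)\le c^*\sum_i\mu_i\OPT_i .
\end{equation}
By continuity we may assume that every $\mu_i$ is positive.

Let $U=\sum_i\mu_i$. Split $(0,U]$ into blocks $J_t,J_{t-1},\dots,J_1$, in this order, where $J_i$ has length $\mu_i$. Fix an optimal solution for each $\gamma_i$. For $s\in J_i$, call it the \emph{optimum at time $s$} and set $\gamma(s)=\gamma_i$. Note that $\gamma(s)$ is nonincreasing. Give an edge $e$ of color $b$ the signal $\sigma^e$ that equals $b$ exactly when the optimum deletes $e$. Superscripts will indicate the signal to which a quantity belongs.

Draw $\theta$ uniformly from $(0,1)$. Our solution at time $s$ deletes an edge $e$ of color $b$ if $s\le L_b^e(U,\theta)$, and deletes a node if it lies in surviving edges of both colors. This is feasible. As $s$ decreases, the set of deleted edges grows, and so the set of deleted nodes shrinks.

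\emph{Edges.} The expected amount of time for which we delete an edge $e$ of color $b$ is $\int_0^1L^e_b(U,z)\,dz$. By Lemma~\ref{lem:potential}, this is at most $c^*$ times the amount of time for which the optimum deletes $e$.

\emph{Nodes.} Let $v$ lie in edges of both colors; we never delete other nodes. Define the signals
\[
\alpha=\min_{e\ni v,\ \ell(e)=1}\sigma^e,\qquad \beta=\max\Big\{\alpha,\ \max_{f\ni v,\ \ell(f)=0}\sigma^f\Big\}.
\]
Then $\alpha\le\beta$. If $\alpha(s)=0$ and $\beta(s)=1$, the optimum at time $s$ keeps an edge of each color at $v$, so it deletes $v$.

Fix $u\in(0,U]$, and suppose we delete $v$ at a time $s\le u$. Then edges $e,f\ni v$ of colors $1$ and $0$ survive at time $s$. Since $\alpha\le\sigma^e$, Lemma~\ref{lem:compare} gives
\[
s>L_1^e(U,\theta)\ge L_1^\alpha(u,\theta).
\]
Since $L_0^f(U,\theta)<s\le u$, we have $y^f(u)>\theta$. As $\sigma^f\le\beta$, it follows that $y^\beta(u)>\theta$, and hence $L_1^\beta(u,\theta)=u\ge s$. So every such $s$ lies in the interval $\big(L_1^\alpha(u,\theta),L_1^\beta(u,\theta)\big]$. Averaging its length over $\theta$ and applying Lemma~\ref{lem:compare},
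\[
\int_0^u\Pr[\text{we delete $v$ at time $s$}]\,ds\le c^*\int_0^u(\beta-\alpha)\,ds
\le c^*\int_0^u\mathbf 1[\text{the optimum at time $s$ deletes $v$}]\,ds .
\]
The step function $\gamma(s)$ is nonnegative and nonincreasing, so it is a nonnegative combination of indicators of intervals $(0,u]$. The inequality therefore also holds for integrals over $(0,U]$ weighted by $\gamma(s)$.

Now multiply by the weights and sum over all edges and nodes. The expected cost of our solution at time $s$, integrated over $(0,U]$, is at most $c^*\sum_i\mu_i\OPT_i$. Choose $s_i$ uniformly from $J_i$, independently of $\theta$, and use our solution at time $s_i$ for the parameter $\gamma_i$. This is a nested family that satisfies~\eqref{eq:goal} in expectation, so some outcome satisfies~\eqref{eq:goal}.
\end{proof}

\subsection{Rounding a nested LP relaxation}
For two colors, each $\OPT_i$ can be computed in polynomial time, since the reduction of~\cite{syv} to node-weighted multiway cut then gives a minimum vertex cut between two terminals. We link $t$ copies of their vertex cover relaxation by monotonicity constraints:
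\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&\rho\\
\text{s.t.}\quad&\textstyle\sum_{e}w(e)x_e^i+\gamma_i\sum_vw(v)x_v^i\le\rho\,\OPT_i&&\text{for } i\in[t],\\
&x_v^i+x_e^i+x_f^i\ge1&&\text{for } i\in[t]\text{ and bad triplets }\{v,e,f\},\\
&x_e^i\le x_e^{i+1}&&\text{for } i\in[t-1],\ e\in E,\\
&\rho\ge1,\quad 0\le x_e^i,\,x_v^i\le1&&\text{for } i\in[t],\ e\in E,\ v\in V.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:nested} applies the standard threshold rounding for bipartite vertex cover, with one threshold shared by all parameters.

\begin{algorithm}[ht]
\caption{Nested rounding for two colors}\label{alg:nested}
\begin{algorithmic}[1]
\Require Two-colored \SPECC{} instance and parameters $\gamma_1<\dots<\gamma_t$
\Ensure A nested family
\State Compute $\OPT_1,\dots,\OPT_t$ and an optimal solution $(\rho,x)$ of LP~\eqref{eq:lp}
\State Draw $\theta$ uniformly from $(0,1)$
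\For{$i=1,\dots,t$}
\State $D_E^{(i)}\gets\{e\colon\ell(e)=1,\ x_e^i\ge\theta\}\cup\{f\colon\ell(f)=0,\ x_f^i>1-\theta\}$
\State $D_V^{(i)}\gets\{v\colon v\text{ lies in edges of both colors outside }D_E^{(i)}\}$
\EndFor
\State \Return $\{(D_E^{(i)},D_V^{(i)})\}_{i=1}^t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For two-colored \SPECC{} with nonnegative weights, Algorithm~\ref{alg:nested} is a polynomial-time nested $c^*$-approximation in expectation. No smaller factor is possible.
\end{theorem}
\begin{proof}
The deletion probabilities of the random family in Lemma~\ref{lem:merge} form a feasible solution of LP~\eqref{eq:lp} with objective $c^*$. So the optimum has $\rho\le c^*$.

The output is feasible by construction. Its edge sets grow with $i$ because $x_e^i\le x_e^{i+1}$, and so its node sets shrink. Each edge $e$ belongs to $D_E^{(i)}$ with probability $x_e^i$. For a node $v$ in edges of both colors, let $e$ and $f$ minimize $x^i$ among its edges of colors $1$ and $0$, respectively. Then $v\in D_V^{(i)}$ exactly when $x_e^i<\theta\le1-x_f^i$. This has probability $\max\{0,1-x_e^i-x_f^i\}\le x_v^i$. The expected cost at $\gamma_i$ is therefore at most $\rho\,\OPT_i$.

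The LP has polynomial size, and optimality of the factor is Theorem~\ref{thm:lower}.
\end{proof}

The algorithm has at most $t|E|+1$ distinct outcomes. If every $\OPT_i$ is positive, trying all of them deterministically finds one nested family whose approximation ratio, averaged over the $t$ parameters, is at most $c^*$.

\section{Incremental fractional vertex cover}
Let $G_i$ be the graph formed by the first $i$ edges of a given edge sequence of length $t$. An \emph{incremental fractional cover} is a sequence $x^1\le\dots\le x^t$ of vectors with entries in $[0,1]$, where $x^i$ is a fractional vertex cover of $G_i$~\cite{baligacs}. Its \emph{ratio} is the maximum over $i$ of the total value of $x^i$ divided by the fractional vertex cover number of $G_i$.

\begin{theorem}\label{thm:vc}
Every graph with an edge order has an incremental fractional cover of ratio at most $c^*$, and one can be found in polynomial time. For every $c<c^*$, some bipartite graph with an edge order has no incremental fractional cover of ratio at most $c$.
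\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $B_i$ be the bipartite double cover of $G_i$. It has vertices $v_0,v_1$ for each vertex $v$, and edges $v_1v'_0$ and $v'_1v_0$ for each edge $vv'$. The vertex cover number of $B_i$ is twice the fractional vertex cover number of $G_i$~\cite{nt}.

Given positive weights $\mu_i$, form the blocks $J_t,\dots,J_1$ as in Lemma~\ref{lem:merge}, and fix a minimum cover of each $B_i$. Give $v_b$ the signal that equals $b$ on $J_i$ exactly when $v_b$ is in the cover of $B_i$. For a uniform $\theta\in(0,1)$, select $v_b$ at time $s$ if $s\le L_b^{v_b}(U,\theta)$.

If $s\in J_i$ and $v_1v'_0$ is an edge of $B_i$, then it is an edge of $B_j$ for all $j\ge i$, so $\sigma^{v'_0}\le\sigma^{v_1}$ on $(0,s]$. Lemma~\ref{lem:compare} gives $y^{v'_0}(s)\le y^{v_1}(s)$. Hence $y^{v_1}(s)\ge\theta$ or $y^{v'_0}(s)\le\theta$, and the edge is covered at time $s$. Lemma~\ref{lem:potential} bounds the expected time for which each vertex is selected.

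As in Lemma~\ref{lem:merge}, the minimax theorem now gives a random chain $C_1\subseteq\dots\subseteq C_t$ in which $C_i$ covers $B_i$ and has expected size at most $c^*$ times the minimum. Then $x^i_v=\frac12(\Pr[v_0\in C_i]+\Pr[v_1\in C_i])$ is an incremental fractional cover of ratio at most $c^*$. Minimizing the ratio is a linear program of polynomial size.

\emph{Lower bound.} Assume $c>0$ and take the weights of Lemma~\ref{lem:weights}. Create $a_b(\omega)$ vertices of type $(b,\omega)$. Join vertices of types $(1,\omega)$ and $(0,\omega')$ whenever $\omega$ and $\omega'$ share a nonempty prefix, and order the edges by decreasing length of the longest common prefix. Let stage $u$ be the moment at which exactly the edges with a common prefix of length at least $u$ have arrived. The vertices of types $(b,\omega)$ with $\omega_u=b$ cover that graph. So the optima of the $n$ stages sum to at most $Z$.

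Given an incremental fractional cover, let $h(\nu)$ be the smallest value, at stage $|\nu|$, of a vertex of type $(1,\omega)$ with $\omega$ extending $\nu$. At that stage, every vertex of type $(0,\omega)$ with $\omega$ extending $\nu$ has value at least $1-h(\nu)$. Values at stage $u$ are at least those at any stage $s\ge u$. So the values of a vertex of type $(b,\omega)$ sum to at least $\Lambda_b(\omega)$ over the stages. By Lemma~\ref{lem:weights} the total exceeds $cZ$, and the ratio exceeds $c$ at some stage.
\end{proof}

Since the hard graphs are bipartite, the optimal ratio is also $c^*$ if the benchmark is the minimum integral cover.

\section{Conclusions}
Requiring nested deletions in \SPECC{} can cost any factor below $c^*\approx1.8084$, even with randomness and unlimited computation. For two colors, the factor $c^*$ is achievable in expectation in polynomial time. We have not determined the best expected ratio for $k\ge3$, where a single threshold no longer resolves all conflicts at a node. Our hard instances have an explicit tree structure, but their depth and weights come from compactness and duality, so we do not know how many parameters are needed to come within $\varepsilon$ of $c^*$. It would also be useful to reach $c^*$ with a fast combinatorial algorithm.

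\end{document}
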